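# The Steiner Traveling Salesman Polytope and Rooted Prism Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Mahjoub proved that a generalized cut formulation describes the polytope of the tours through a root node when the graph is series-parallel. We determine all rooted graphs for which this formulation is complete. They are the graphs that contain none of three rooted minors, on six, seven and eight nodes, where edges at the root may be deleted but not contracted. In particular, the formulation is complete for every choice of root if and only if the graph has no prism minor. The same condition characterizes the graphs for which the projected system describes the Steiner traveling salesman polytope for every terminal set. For the corresponding formulation of simple paths between two given nodes, there are exactly two excluded minors.

**Key words.** Steiner traveling salesman problem, polyhedral combinatorics, excluded minors

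**AMS subject classifications.** 05C83, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a graph with a *root* $r\in V$. An *$r$-cycle* is a simple cycle through $r$, and an *$r$-tour* is either an $r$-cycle or the single node $r$. The polytope $r$-TSP$(G)\subseteq\mathbb R^{E}\times\mathbb R^{V}$ is the convex hull of the edge and node incidence vectors of the $r$-tours. For a nonempty set $T\subseteq V$ of *terminals*, the *Steiner traveling salesman polytope* StSP$(G,T)\subseteq\mathbb R^E$ is the convex hull of the simple cycles that contain $T$.

Baïou and Mahjoub [1] gave linear relaxations of both polytopes and proved that they are complete descriptions when $G$ is series-parallel, that is, has no $K_4$ minor. In this paper we find the exact range of validity of their description of $r$-TSP$(G)$: it is complete if and only if $(G,r)$ avoids three rooted minors. Consequently, the excluded minor $K_4$ in their theorems can be replaced by the triangular prism, and no larger class of graphs works for all roots. The graphs with no prism minor include the wheels, $K_5$, the graphs $K_{3,n}$, and all 2-sums of these. The rooted theorem also covers some graphs that have prism minors.

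Complete descriptions of related polytopes are known for several classes. The traveling salesman polytope was described for Halin graphs by Cornuéjols, Naddef, and Pulleyblank [5], and for graphs with no $K_5-e$ minor by Barahona and Grötschel [2]. Seymour [14] described the cone generated by all cycles of a graph. The convex hull of all cycles was described for Halin graphs by Coullard and Pulleyblank [8], and for series-parallel graphs by Borne et al. [3]. Compositions along small cuts, which we also use, are central in [6] and [8].

The closest characterization by excluded minors is due to Fonlupt and Naddef [11]. They showed that the nonnegativity and cut constraints describe the *graphical* traveling salesman polyhedron if and only if three minors, one of them the prism, are absent. Conforti, Fiorini, and Pashkovich [4] gave a shorter proof through the cut dominant. Those results concern closed walks through all nodes. Here nodes are optional and cannot be repeated, and the obstructions differ.

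On the graph-theoretic side, Dirac [9] determined the 3-connected graphs without two disjoint cycles, which are the 3-connected graphs with no prism minor. As reported in [4], Lam used this class to reprove the theorem of [11]. Costalonga, Reid, and Wu [7] studied prism minors that use a specified edge. For our purpose the position of the root in the prism matters, and we prove the structural facts we need directly.

Section 2 states the main theorem and establishes the polyhedral lemmas. Section 3 completes its proof. Section 4 treats Steiner tours and paths. The proofs do not rely on the theorems of [1]. We first fix the notation.

Graphs are finite and loopless and may have parallel edges. Two parallel edges form a cycle. Paths and cycles are simple and are identified with their edge incidence vectors. *Disjoint* means node-disjoint. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$, $N(S)$ is the set of nodes outside $S$ with a neighbor in $S$, and $G[S]$ is the induced subgraph. For $x\in\mathbb R^E$ we put $x(F)=\sum_{e\in F}x(e)$ and $d(v)=x(\delta(v))$. We write $x(u,S)$ for the total value of the edges between $u$ and $S$. Absent edges have value zero.

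A *rooted minor* of $(G,r)$ is obtained by deleting edges, deleting nodes other than $r$, and contracting edges **not incident with $r$**. Loops are discarded. The *house* has nodes $a,b,a',b',c$ and edges $ab,aa',bb',a'b',a'c,b'c$. We define three graphs with root $r$ by adding to the house:

- for $M_1$, the node $r$ and the edges $ra,rb,rc$;
- for $M_2$, the nodes $r,s$ and the edges $rs,rc,sa,sb$;
- for $M_3$, the nodes $r,s,t$ and the edges $rs,rt,sa,sc,tb,tc$.

The graph $M_1$ is the *prism*. A subdivided prism consists of two disjoint cycles and three disjoint paths, called *links*, that join the cycles and have no inner node on them. The ends of the links are the *branch nodes*.

**Remark 1.** *If $r$ is a branch node of a subdivided prism in $G$, then $M_1$ is a rooted minor of $(G,r)$. If $r$ is an inner node of a link, then $M_2$ is a rooted minor of $(G,r)$.*

## 2. The polytope $r$-TSP$(G)$

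Let $H(G,r)$ be the set of solutions $(x,y)$ of

$$
\begin{array}{lll}
(1)& x(\delta(S))\ge 2y(v) & \text{for all } v\in S\subseteq V\setminus\{r\},\\
(2)& x(\delta(r))\le 2y(r), &\\
(3)& x(\delta(v))=2y(v) & \text{for all } v\in V\setminus\{r\},\\
(4)& 0\le x(e)\le y(v)\le 1 & \text{for all } v\in V,\ e\in\delta(v),\\
(5)& y(r)=1. &
\end{array}
$$

This is the system of [1] together with equation (5), which holds for every $r$-tour. Relaxing (5) to $0\le y(r)\le1$ gives the pyramid over $H(G,r)$ with apex at the origin, so it does not affect integrality. Our main result is the following.

**Theorem 2.** *For every graph $G$ and root $r$, we have $r$-TSP$(G)=H(G,r)$ if and only if none of $M_1,M_2,M_3$ is a rooted minor of $(G,r)$.*

Each $M_i$ has a prism minor. Conversely, since the prism is cubic, a graph with a prism minor contains a subdivided prism. Remark 1 therefore gives the unrooted form of the theorem.

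**Corollary 3.** *We have $r$-TSP$(G)=H(G,r)$ for every $r\in V$ if and only if $G$ has no prism minor.*

It is convenient to eliminate $y$. Let $K(G,r)$ be the cone of vectors $x\ge0$ that satisfy

$$
\begin{array}{lll}
(6)& x(\delta(S))\ge d(v) & \text{for all } v\in S\subseteq V\setminus\{r\},\\
(7)& 2x(e)\le d(v) & \text{for all edges } e=rv.
\end{array}
$$

Applying (6) to two-node sets and to $V\setminus\{r\}$, and using (7), we obtain

$$
2x(e)\le d(v)\le d(r)\qquad\text{for all } v\in V,\ e\in\delta(v). \tag{8}
$$

Thus (3) and (5) identify $H(G,r)$ with $\{x\in K(G,r): d(r)\le2\}$.

A *decomposition* of $x$ is an expression of $x$ as a nonnegative combination of $r$-cycles. When we speak of the members of a combination, we mean those of positive weight. Call $(G,r)$ *exact* if every $x\in K(G,r)$ has a decomposition. The weights in a decomposition add up to $d(r)/2$, so exactness is equivalent to $r$-TSP$(G)=H(G,r)$. By (8), it suffices to consider vectors with $d(r)=2$.

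**Remark 4.** *Let $x\ge0$, and let $e=uv$ satisfy $x(e)=d(v)/2$. Moving $v$ to the side of a cut that contains $u$ does not increase the value of the cut. In any decomposition of $x$, every cycle through $v$ uses $e$.*

The first lemma proves the necessity in Theorem 2. Its fractional vector for $M_1$ is the classical fractional vertex of the subtour polytope.

**Lemma 5.** *Rooted minors of exact rooted graphs are exact, and $M_1,M_2,M_3$ are not exact.*

*Proof.* For deletions, extend the given vector by zeros. Consider the contraction of $e=uv$, where $u,v\ne r$. We may assume that no edge is parallel to $e$. Let $x\in K(G/e,r)$, and put $\alpha=x(\delta(u)\setminus\{e\})$ and $\beta=x(\delta(v)\setminus\{e\})$, with $\alpha\ge\beta$. Extend $x$ to $G$ by $x(e)=\beta$. Then $d(u)=\alpha+\beta$ is the degree of the contracted node, $d(v)=2\beta$, and (7) holds.

For nodes other than $v$, Remark 4 reduces (6) to a constraint in $G/e$. Let $v\in S$. If $u\in S$, then $x(\delta(S))\ge\alpha+\beta\ge2\beta$. Otherwise
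$$\alpha+\beta\le x(\delta(S\cup\{u\}))\le x(\delta(S))-\beta+\alpha,$$
and again $x(\delta(S))\ge2\beta$. Hence $x\in K(G,r)$. In a decomposition of $x$, every cycle through $v$ uses $e$, so each cycle gives an $r$-cycle of $G/e$. This proves the first assertion.

In $M_i$, give value $1$ to $aa'$, $bb'$ and those of $rc,rs,rt$ that are present, and value $1/2$ to the other edges. Then $d(v)=2$ for all $v$, so every cut has integer value. Every nonempty cut other than $\delta(r)$ has at least three edges, and hence value at least $2$. Thus $x\in K(M_i,r)$.

The cut $\delta(\{a',b',c\})$ has value $3$, but every $r$-cycle uses at most two of its edges. In $M_1$ and $M_2$ this is because the cut has three edges. In $M_3$ it has four, and the only $r$-cycle using both $sc$ and $tc$ is $rsctr$. So $x$ has no decomposition. □

**Lemma 6.** *If the underlying simple graph of $G$, rooted at $r$, is exact, then so is $(G,r)$.*

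*Proof.* Let $x$ span an extreme ray of $K(G,r)$. If $x(r,\{v\})\le d(v)/2$ for all $v\neq r$, then merging parallel edges preserves (6) and (7). We decompose the merged vector and distribute its cycles proportionally over the parallel edges.

Suppose that $x(r,\{v\})>d(v)/2$. By (7), the two largest values on edges between $r$ and $v$ are positive. Let $C$ be the cycle formed by these two edges. Constraint (7) is strict for any other edge between $r$ and $v$. Constraint (6) for a set $S\ni v$ and a node $w\ne v$ is also strict, since $x(\delta(S))>x(\delta(S\setminus\{v\}))\ge d(w)$. The cycle $C$ satisfies all the remaining constraints (6) and (7) with equality. Hence $x-\varepsilon C\in K(G,r)$ for small $\varepsilon>0$, and $x$ is a multiple of $C$. □

The next proof combines a reduction to matchings in the style of Tutte [15] with the theorem of Edmonds [10]. That theorem says that a nonnegative edge vector is a convex combination of perfect matchings if and only if it has degree $1$ at every node and value at least $1$ on $\delta(W)$ for every node set $W$ of odd size.

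**Lemma 7.** *Let $x\in K(G,r)$ with $d(r)=2$. Suppose that the edges with $0<x(e)<1$ contain no two disjoint cycles. Then $x$ is a convex combination of unions of disjoint cycles, each union containing $r$. In particular, a graph without two disjoint cycles is exact for every root.*

*Proof.* We first show that
$$
\sum_{e\in F}(1-x(e))+x(\delta(S)\setminus F)\ge1\qquad\text{for all } S\subseteq V,\ F\subseteq\delta(S),\ |F|\text{ odd}. \tag{9}
$$
After complementing $S$ if necessary, the fractional edges of $G[S]$ form a forest.

If $d(v)>0$, then by (8) the restriction of $2x/d(v)$ to $\delta(v)$ has entries in $[0,1]$ with sum $2$. It is therefore a convex combination of pairs of edges. Since $d(v)\le2$, every node $v$ has a random set $J_v\subseteq\delta(v)$, of size $0$ or $2$, that contains each $e\in\delta(v)$ with probability $x(e)$.

Order $S$ so that each node has at most one fractional edge to earlier nodes. Sample the sets $J_v$ in this order, conditioning on the state of that edge. Each $J_v$ keeps its distribution, and the sets agree on all common edges. Their union $J$ has even degree at every node of $S$, so $|J\cap\delta(S)|$ is even. Thus $J\cap\delta(S)$ differs from $F$ in at least one edge. Taking expectations gives (9).

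Now construct a weighted graph as follows. For each node $v$, take nodes $v',v''$ joined by an edge of weight $1-d(v)/2$. For each edge $e=uv$, take nodes $e_u,e_v$ joined by an edge of weight $1-x(e)$. For each end $v$ of $e$, join $e_v$ to $v'$ and to $v''$ by edges of weight $x(e)/2$. All weighted degrees equal $1$.

Let $W$ be an odd set of nodes of this graph. If $W$ separates some $v'$ from $v''$, its cut has weight at least $1-d(v)/2+\sum_{e\in\delta(v)}x(e)/2=1$. Otherwise let $S=\{v:v',v''\in W\}$, and let $F$ consist of the edges $e=uv$ for which $W$ separates $e_u$ from $e_v$. Then $|F|$ is odd. An edge of $F\setminus\delta(S)$ contributes at least $(1-x(e))+x(e)=1$ to the cut. If $F\subseteq\delta(S)$, the weight of the cut is at least the left side of (9).

The weights are therefore a convex combination of perfect matchings. For each matching, the edges $e=uv$ with $e_ue_v$ outside the matching form a subgraph of $G$ with all degrees $0$ or $2$. These subgraphs average to $x$, and all contain $r$ because $d(r)=2$. □

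We next describe two reductions. Let $x\in K(G,r)$, $B\subseteq V\setminus\{r\}$, and $U=N(B)$. Let $E_B$ be the set of edges with an end in $B$, and let $x_B$ agree with $x$ on $E_B$ and vanish elsewhere. A *$B$-path* joins two distinct nodes of $U$ and has a nonempty interior contained in $B$. We say that $x$ *splits on $B$* if $x_B$ is a nonnegative combination of $B$-paths. Cancelling the edges outside $E_B$ from (6) gives

$$
x_B(\delta(S\cup\{u\}))\ge x(u,B)\qquad\text{for all } S\subseteq B,\ u\in U\setminus\{r\}. \tag{10}
$$

Let $G_B$ have node set $B\cup U\cup\{r\}$, the edges $E_B$, and one new edge $ru$ for each $u\in U\setminus\{r\}$.

**Lemma 8.** *If $(G_B,r)$ is exact, then $x_B$ is a nonnegative combination of $B$-paths and $r$-cycles of $G[B\cup\{r\}]$. If also $r\notin U$, then $x$ splits on $B$.*

*Proof.* Extend $x_B$ to $G_B$ by giving the new edge $ru$ the value $x(u,B)$. This is half the resulting degree of $u$, and (7) holds. To check (6) for a set $S$ and a node $w$, we may assume by Remark 4 that $S\cap U\subseteq\{w\}$. The constraint is then a constraint of $K(G,r)$ if $w\in B$, and it is (10) if $w\in U$.

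So the extended vector has a decomposition. Every cycle in it that passes through $u\in U\setminus\{r\}$ uses the new edge $ru$. Deleting the new edges gives the result. □

Suppose now that $r\notin U$ and $|U|\in\{2,3\}$. Let $G^B$ be obtained from $G-B$ by adding a *new* edge between each two nodes of $U$. If $x$ splits on $B$, let $x^B$ agree with $x$ on $G-B$ and give each new edge the total weight of the $B$-paths with the same ends.

**Lemma 9.** *If $x$ splits on $B$, then $x^B\in K(G^B,r)$. If, moreover, $x^B$ has a decomposition in which every cycle uses at most one new edge, then $x$ has a decomposition. In particular, if $|U|=2$ and both $(G_B,r)$ and $(G^B,r)$ are exact, then $(G,r)$ is exact.*

*Proof.* The degrees outside $B$ and the values on $\delta(r)$ are unchanged. We have $x^B(\delta(S))=x(\delta(S))$ if $|S\cap U|\le1$, and $x^B(\delta(S))=x(\delta(S\cup B))$ otherwise. This proves the first assertion. For the second, replace each new edge by the corresponding $B$-paths, in proportion to their weights. The last assertion now follows from Lemma 8. □

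Say that $(G,r)$ is of *path type* if $G$ is simple, $r$ has exactly two neighbors $s$ and $t$, and $st\notin E$. In that case we use the following notation:

- $\Gamma=G-\{r,s,t\}$;
- $A_s$ and $A_t$ are the sets of neighbors of $s$ and $t$ in $\Gamma$, and $A=A_s\cup A_t$;
- $G^*$ is obtained from $\Gamma$ by joining $r$ to each node of $A$ by one edge;
- $G^\circ$ is obtained from $G-r$ by adding the edge $st$.

If $x\in K(G,r)$ and $d(r)=2$, then (8) gives $x(rs)=x(rt)=1$ and $d(s)=d(t)=2$. The next three lemmas provide exact graphs of path type.

**Lemma 10.** *Let $(G,r)$ be of path type with $|A|\le3$. If $(G^*,r)$ is exact, then so is $(G,r)$.*

*Proof.* Let $x\in K(G,r)$ with $d(r)=2$, and identify $r,s,t$. The resulting graph is $G^*$ with some root edges doubled, and the resulting vector lies in its cone by (6) and (8). Take a decomposition, which exists by Lemma 6. Deleting the root gives paths of $\Gamma$, possibly single nodes, with ends in $A$ and total weight $1$. The weight of the ends at $a\in A$ is $x(sa)+x(ta)$, where a single node counts as two ends.

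We wish to divide each path between its two orientations so that the weight starting at $a$ is $x(sa)$. This is a transportation problem. By the weighted form of Hall's theorem, it is solvable if, for each $A'\subseteq A$, the paths with both ends in $A'$ have weight at most $x(s,A')$.

The condition is clear for $A'=\emptyset$ and $A'=A$. For $A'=\{a\}$, each cycle in question uses both $sa$ and $ta$, so their weight is at most $x(sa)$. For $A'=A\setminus\{c\}$, none of them uses $sc$, so their weight is at most $1-x(sc)=x(s,A')$. There are no other subsets.

After orientation, the weight ending at $a$ is $x(ta)$. Join the first node of each path to $s$ and the last node to $t$, and add $rs$ and $rt$. This decomposes $x$. □

In the remaining proofs we use *exchanges*: if some members of a combination have the same sum as certain other edge sets, a small positive weight can be shifted from the former to the latter.

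**Lemma 11.** *Let $(G,r)$ be of path type with $A_t=\{u,v\}$. Suppose that every component $B$ of $\Gamma-\{u,v\}$ has $N(B)=\{s,u,v\}$ and contains exactly one node of $A_s$. Let $B^+$ be obtained from $G[B\cup\{s,u,v\}]$ by completing $\{s,u,v\}$ to a triangle. If no $B^+$ has two disjoint cycles, then $(G,r)$ is exact.*

*Proof.* We use induction on the number $k$ of components. If $k\le1$, then $|A|\le3$ and $G^*$ is isomorphic to a subgraph of $B^+$ or of a triangle. Lemmas 7 and 10 apply.

Let $k\ge2$, let $x\in K(G,r)$ with $d(r)=2$, and put $y=d/2$. Each $G_B$ is a subdivision of a subgraph of $B^+$. By Lemmas 7 and 8, $x$ splits on $B$. Let $p_B,q_B,m_B$ be the weights of the $B$-paths with ends $\{s,u\}$, $\{s,v\}$, $\{u,v\}$, respectively. Put
$$p=x(su)+\sum_B p_B,\qquad q=x(sv)+\sum_B q_B,\qquad m=x(uv)+\sum_B m_B.$$
Then $p+q=1$, $2y(u)=p+m+x(ut)$, and $2y(v)=q+m+x(vt)$. Hence $y(u)+y(v)=1+m$.

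We claim that some component $B$ satisfies
$$
p_B+m_B\le y(u),\qquad q_B+m_B\le y(v),\qquad p_B+q_B+m_B\le1. \tag{11}
$$
Otherwise take two components and add one violated inequality for each. If both violate the first inequality, we get $p+m>2y(u)$, which is false. The second inequality is symmetric. In all other cases the left sides add up to at most $1+m$, while the right sides add up to at least $y(u)+y(v)=1+m$, since $y\le 1$. This proves the claim.

Fix such a $B$. By induction and Lemmas 6 and 9, $x^B$ has a decomposition. Apart from $rs$ and $rt$, an $r$-cycle of $G^B$ consists of a *head* from $s$ to its first node in $\{u,v\}$, an optional *tail* between $u$ and $v$, and an edge to $t$. A new edge can occur only as an entire head or an entire tail.

Choose a decomposition that minimizes the weight of the cycles with two new edges, and suppose that it contains such a cycle $C$. By symmetry, $C$ consists of the new head $su$, the new tail $uv$, and $vt$. By the third inequality of (11), some cycle $C'$ in the decomposition has no new edge. If $C'$ has a tail, exchange the tails of $C$ and $C'$. If it has no tail and its head ends at $u$, exchange their heads. Both exchanges contradict minimality. So every cycle of the decomposition with no new edge, including $C'$, consists of a head ending at $v$ followed by $vt$.

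By the first inequality of (11), some cycle $C''$ of the decomposition passes through $u$ and uses neither new edge at $u$. By the preceding paragraph, it must consist of the new head $sv$, an old tail, and $ut$. Exchange $C,C',C''$ for the three cycles
$$(\text{new }su,\ \text{tail of }C'',\ vt),\qquad(\text{new }sv,\ vt),\qquad(\text{head of }C',\ \text{new }vu,\ ut).$$
Each has one new edge, which again contradicts minimality. Thus no cycle has two new edges, and Lemma 9 applies. □

Let $(Y,r)$ be the graph of path type in which $\Gamma$ is the wheel with hub $0$ and rim $1,2,3,4$, with $A_s=\{1,3\}$ and $A_t=\{2,4\}$.

**Lemma 12.** *$(Y,r)$ is exact.*

*Proof.* We denote an $r$-cycle by the sequence of its nodes in $\Gamma$, read from $s$ to $t$. For $i\in\{1,3\}$ and $j\in\{2,4\}$, let $Z_{ij}$ be the union of the $r$-cycle $ij$ and the triangle on the other three nodes of $\Gamma$. Apart from the $r$-cycles, these are the only unions of disjoint cycles that contain $r$.

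The graph $Y-r$ has seven nodes, and deleting any of its triangles leaves a path. So it has no two disjoint cycles. By Lemma 7, every $x\in K(Y,r)$ with $d(r)=2$ is a convex combination of $r$-cycles and sets $Z_{ij}$. Choose one that minimizes the total weight of the $Z_{ij}$. Suppose that this weight is positive; by symmetry, $Z_{12}$ is a member. Let $\Delta$ be the triangle on $W=\{0,3,4\}$. The automorphism that interchanges $s$ with $t$, $1$ with $2$, and $3$ with $4$ fixes $Z_{12}$. We call it the *reflection*.

*Case 1. Some member $J$ has at least four edges in $\delta(W)$.* Then $J$ is one of $Z_{14},Z_{32},Z_{34}$, or its sequence leaves $W$ and returns through $1$, $2$, or both. The sequences of this kind are
$$3214,\quad 3014,\quad 3204,\quad 10234,\quad 34102,\quad 32104,\quad 30214,\quad 32014.$$
Up to reflection, all possibilities appear in the following table, where $Z_{12}+J=C+C'$.

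| $J$ | $Z_{14}$ | $Z_{34}$ | 3214 | 3014 | 10234 | 32104 | 32014 |
|---|---|---|---|---|---|---|---|
| $C$ | 12034 | 12034 | 12304 | 1034 | 12034 | 12304 | 10234 |
| $C'$ | 14032 | 34012 | 3412 | 30412 | 10432 | 34012 | 30412 |

The corresponding exchange contradicts minimality.

*Case 2. Every member has at most two edges in $\delta(W)$.* Then all members other than $Z_{12}$ are $r$-cycles. For each $w\in W$, the set $Z_{12}$ violates the constraint $x(\delta(W))\ge d(w)$. So some member $J_w$ satisfies it strictly. This cycle avoids $w$ and meets $W$ in a single node or in an edge of $\Delta$.

If each $J_w$ uses an edge of $\Delta$, replace that edge by the two-edge path through $w$. The three resulting $r$-cycles have sum $J_0+J_3+J_4+\Delta$.

Otherwise some member $J$ meets $W$ in a single node $w$. Up to reflection, either $J=14$ and $w=4$, or $J=102$ and $w=0$. The possibilities for $J_4$ are $32,102,302,1032,3012$. Those for $J_0$ are $14,32,34,1432,1234,3412$. Up to reflection and order, every pair $J,J_w$ appears below, where $\Delta+J+J_w=C+C'$.

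| $J$ | 14 | 14 | 14 | 14 | 14 | 102 | 102 | 102 |
|---|---|---|---|---|---|---|---|---|
| $J_w$ | 32 | 102 | 302 | 1032 | 3012 | 34 | 1432 | 3412 |
| $C$ | 34 | 104 | 304 | 1034 | 1034 | 1034 | 10432 | 34012 |
| $C'$ | 14032 | 14302 | 14302 | 14032 | 30412 | 3402 | 14302 | 14302 |

Since $Z_{12}$ is the sum of $\Delta$ and the $r$-cycle $12$, each of these identities gives an exchange that contradicts minimality. □

## 3. Proof of Theorem 2

By Lemma 5, only sufficiency remains. We first prove three statements about graphs and then apply them to a minimal counterexample.

Besides Menger's theorem and its fan version, we use the following result of Perfect [13]. For a fixed node set $Z$, the node sets that can be joined to $Z$ by disjoint paths, one starting at each of their nodes, are the independent sets of a matroid.

**Lemma 13.** *If a simple 3-connected graph $G$ has two disjoint cycles, then every node $r$ is a branch node of a subdivided prism.*

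*Proof.* Let $C_1,C_2$ be disjoint cycles. We may assume that $r\in C_1$. Indeed, if $r$ lies on neither, two paths of a 3-fan from $r$ to $C_1\cup C_2$ end on the same cycle, and they give a cycle through $r$ disjoint from the other one.

Let $a,b$ be the neighbors of $r$ on $C_1$. In the 2-connected graph $G-r$, they can be joined to $C_2$ by disjoint paths. A 3-fan from $r$ to $C_2$ shows that some three neighbors of $r$ can also be so joined. By Perfect's theorem, $G-r$ has three disjoint paths from neighbors of $r$ to $C_2$, two of them starting at $a$ and $b$. Stop each path at its first node on $C_2$.

The path $C_1-r$ contains a subpath that joins two of these paths and has no inner node on any of the three. With their initial segments and $r$, it forms a cycle disjoint from $C_2$. The final segments of the two paths, and the third path extended to $r$, are three links. □

**Lemma 14.** *Let $(G,r)$ be of path type with no rooted minor $M_2$ or $M_3$. Suppose that $|A|=3$, that $|A_s|,|A_t|\ge2$, and that $G^*$ is 3-connected. Then $G^*$ has no two disjoint cycles.*

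*Proof.* Otherwise Lemma 13 gives a subdivided prism in $G^*$ that uses all three edges at $r$. Hence $\Gamma$ has a house minor in which the three nodes of $A$ become $a,b,c$.

Suppose that $c\in A_s\cap A_t$. Each of $s,t$ has a neighbor in $\{a,b\}$, and each of $a,b$ has a neighbor in $\{s,t\}$. So these two pairs are joined by a matching, and we obtain $M_3$. Otherwise, say, $c\notin A_s$. Then $A_s=\{a,b\}$, and contracting $tc$ and deleting surplus edges gives $M_2$. □

**Lemma 15.** *Let $(G,r)$ be of path type with no rooted minor $M_2$ or $M_3$. Suppose that $G^\circ$ is 3-connected, $\Gamma$ is 2-connected, and $|A|\ge4$. Then, up to interchanging $s$ and $t$, one of the following holds:*

(i) *$A_t$ is a two-node cutset of $\Gamma$, and each component of $\Gamma-A_t$ contains exactly one node of $A_s$;*

(ii) *$(G,r)$ is a rooted minor of $(Y,r)$.*

*Proof.* An *$s$-path* is a path of $\Gamma$ between two distinct nodes of $A_s$, and a *$t$-path* is defined similarly.

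**Claim 1.** Every $s$-path meets every $t$-path.

Otherwise they extend to disjoint cycles through $s$ and $t$. The 2-connectivity of $\Gamma$ gives two links, and $srt$ is a third. This yields $M_2$ and proves the claim.

Since $|A_s|,|A_t|\ge2$ and $|A|\ge4$, we can choose four distinct nodes $s_1,s_2\in A_s$ and $t_1,t_2\in A_t$. Let $X$ be the set of these nodes. A *frame* is a cycle of $\Gamma$ through $s_1,t_1,s_2,t_2$ in this order.

**Claim 2.** A frame exists.

Take two internally disjoint paths $P_1,P_2$ from $s_1$ to $s_2$ in $\Gamma$. Say that $t_j$ *reaches* $P_i$ if a path of $\Gamma$ avoiding $P_{3-i}$, possibly a single node, joins $t_j$ to the interior of $P_i$. By Claim 1, $t_1$ and $t_2$ do not reach the same $P_i$.

If $t_j$ does not reach $P_i$, then either it lies on $P_{3-i}$, or a 2-fan from $t_j$ to $P_1\cup P_2$ has both ends on $P_{3-i}$. So $P_{3-i}$ can be routed through $t_j$ without changing $P_i$. One of the two nodes, say $t_2$, does not reach $P_1$, and we route $P_2$ through it. Now $t_2$ reaches $P_2$, so $t_1$ does not, and we route $P_1$ through $t_1$. This proves the claim.

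The nodes of $X$ divide a frame $D$ into four *arcs*. Their interiors, which may be empty, are the *open arcs*. A *jump* of $D$ is a path of $\Gamma$ with distinct ends on $D$ and no other node or edge in $D$.

**Claim 3.** No jump of a frame joins two different open arcs.

Let $R$ be such a jump, with ends $\alpha,\beta$. If the two arcs share an end, say $s_1$, then $R$ forms a cycle with the segment $\alpha s_1\beta$ of the frame. The segment $t_1s_2t_2$ forms a cycle with $t$. These cycles are linked by the segments from $\alpha,\beta$ to $t_1,t_2$ and by $s_1srt$, which gives $M_2$.

Otherwise we may assume that $\alpha$ lies between $s_1$ and $t_1$, and $\beta$ between $s_2$ and $t_2$. Contract the arc from $t_2$ to $s_1$ to a node $c$. We obtain $M_3$ with $(a,b,a',b')=(s_2,t_1,\beta,\alpha)$. This proves the claim.

If $\{t_1,t_2\}$ is a cutset of $\Gamma$, each component of $\Gamma-\{t_1,t_2\}$ is adjacent to both nodes. By Claim 1, each then contains at most one node of $A_s$. If also $A_t=\{t_1,t_2\}$, each contains at least one, since $G^\circ$ is 3-connected, and (i) holds. We may therefore assume that
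$$
\text{neither } A_s \text{ nor } A_t \text{ is a two-node cutset of }\Gamma. \tag{12}
$$

**Claim 4.** $A=X$.

Suppose, by symmetry, that $s_3\in A_s\setminus X$. Let $D$ be a frame, and let $D_1,D_2$ be the components of $D-\{t_1,t_2\}$. A shortest path in $\Gamma-\{t_1,t_2\}$ from $s_3$ to $D_1\cup D_2$, ending in $D_i$, would extend to an $s$-path disjoint from the $t$-path through $D_{3-i}$. So there is no such path. Hence $\{t_1,t_2\}$ is a cutset, and $s_1,s_2,s_3$ lie in different components.

By (12), there is a third node $t_3\in A_t$. Join it to $t_1$ through its own component. Two of the $s_i$ lie in other components and can be joined through $t_2$. This contradicts Claim 1 and proves the claim.

By Claim 4 and the 3-connectivity of $G^\circ$, each component of $\Gamma-X$ has at least three neighbors in $X$.

If $s_i\in A_t$ and $t_j\in A_s$, then the arcs from $s_i$ to $t_{3-j}$ and from $s_{3-i}$ to $t_j$ contradict Claim 1. So we may assume that $A_s=\{s_1,s_2\}$. By (12), $\Gamma-\{s_1,s_2\}$ has a path $R_0$ from $t_1$ to $t_2$. By Claim 1, $s_1s_2\notin E$.

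*Case 1. $A_t\ne\{t_1,t_2\}$.* We may assume that $s_1\in A_t$. Suppose that a jump of a frame joins $t_2$ to a node $\alpha$ of the open arc between $s_i$ and $t_1$. If $i=1$, we obtain $M_3$ with $(a,b,a',b',c)=(s_2,t_1,t_2,\alpha,s_1)$. If $i=2$, the jump forms a cycle with the segment $\alpha s_2t_2$, and the arc from $s_1$ to $t_1$ forms a cycle with $t$. The segments from $\alpha$ to $t_1$ and from $t_2$ to $s_1$, together with $s_2srt$, are links, and we obtain $M_2$. The same holds with $t_1,t_2$ interchanged. With Claim 3, this shows that
$$
\text{for every frame } D,\text{ each jump between the two components of } D-\{s_1,s_2\}\text{ has ends } t_1,t_2. \tag{13}
$$

Suppose that a component $L$ of $\Gamma-X$ is adjacent to both $t_1$ and $t_2$. Take a frame $D$ and a path $R$ from $t_1$ to $t_2$ with nonempty interior in $L$. The path $R$ contains a jump as in (13), so $R$ itself is a jump. Since $L$ has a neighbor in $\{s_1,s_2\}$, there is a path $R'$ from an inner node $\alpha$ of $R$ to a node $\gamma$ of $D-\{t_1,t_2\}$, with no inner node in $R\cup D$. Say that $\gamma$ lies on an arc with end $t_1$. Replace the segment from $t_1$ to $\gamma$ by the part of $R$ from $t_1$ to $\alpha$, followed by $R'$. For this new frame, the rest of $R$ contradicts (13).

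So no component of $\Gamma-X$ is adjacent to both $t_1$ and $t_2$, and $R_0$ is the edge $t_1t_2$. Any component would then be adjacent to both $s_1$ and $s_2$, contrary to Claim 1. Thus $V(\Gamma)=X$. Since $A_s=\{s_1,s_2\}$ and $s_1s_2\notin E$, the graph $G$ is a subgraph of the graph obtained from $Y$ by contracting the edge between $t$ and $4$. Hence (ii) holds.

*Case 2. $A_t=\{t_1,t_2\}$.* By (12), $\Gamma-\{t_1,t_2\}$ has a path from $s_1$ to $s_2$. It meets $R_0$, so some component $L$ of $\Gamma-X$ is adjacent to all four nodes of $X$. By Claim 1, $t_1t_2\notin E$ and $L$ is the only component. Since $L$ is connected, Claim 3 shows that every frame has at most one nonempty open arc. After renaming, $t_1s_2$, $s_2t_2$ and $t_2s_1$ are edges.

There are no two disjoint paths, with nonempty interiors in $L$, that pair up the nodes of $X$. We check the three pairings.

- Paths from $s_1$ to $s_2$ and from $t_1$ to $t_2$ contradict Claim 1.
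- Paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ give a frame with two nonempty open arcs.
- Paths from $s_1$ to $t_2$ and from $s_2$ to $t_1$ form disjoint cycles with the edges $s_1t_2$ and $s_2t_1$. The edge $t_2s_2$, the path $s_1srtt_1$, and a path in $L$ are links, which gives $M_2$.

Take a tree whose leaves are the nodes of $X$ and whose other nodes lie in $L$. Two nodes of degree three would give such a pairing. So the tree consists of a node $z$ and four *legs*, the components left when $z$ is deleted.

If $L\ne\{z\}$, a component of $L-z$ has at least two neighbors in $X$, by 3-connectivity. A path between two of them through this component contains a subpath that joins two different legs and has no inner node on the tree. This subpath and the two legs give one path of a forbidden pairing. The other two legs and $z$ give the second. Hence $L=\{z\}$, and $G$ is a subgraph of $Y$. □

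Now suppose that Theorem 2 fails. Choose a rooted graph $(G,r)$ that is not exact and has no rooted minor $M_i$, with $|V|+|E|$ minimum. All its proper rooted minors are exact. Fix $x\in K(G,r)$ with $d(r)=2$ and no decomposition.

By minimality, $x$ is positive on all edges and there are no isolated nodes. By Lemmas 6 and 7, $G$ is simple and has two disjoint cycles. In particular, $|V|\ge6$.

**Lemma 16.** *$(G,r)$ is of path type, and $G^\circ$ is 3-connected.*

*Proof.* By (6), $G$ is connected. If $u\ne r$ is a cutnode and $B$ is a component of $G-u$ avoiding $r$, then $x(\delta(B\cup\{u\}))<d(u)$, contrary to (6). If $r$ is a cutnode, we can decompose $x$ separately on the pieces. So $G$ is 2-connected.

Suppose that $\{r,u\}$ is a cutset. Choose a component $B$ of $G-\{r,u\}$ with $x(u,B)\le d(u)/2$. Contracting another component into $u$ shows that $G_B$ is a proper rooted minor. By Lemma 8, $x_B$ is a combination of $r$-cycles and of $B$-paths from $r$ to $u$, the latter of total weight $x(u,B)$.

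Replace $B$ by a new edge $ru$ of value $x(u,B)$. The resulting graph is a proper rooted minor. The resulting vector satisfies (6), since the values of the cuts concerned are unchanged, and it satisfies (7) by the choice of $B$. Decompose it, substitute the $B$-paths for the new edge, and add the $r$-cycles from $x_B$. This decomposes $x$, a contradiction.

Let $U$ be any two-node cutset, so that $r\notin U$, and let $B$ be a component of $G-U$ avoiding $r$. Then $G^B$ is a proper rooted minor. A 2-fan from $r$ to $U$ shows that $G_B$ is a rooted minor, and by Lemma 9 it is not proper. Hence $(G,r)$ is of path type, with $U=\{s,t\}$ and with $\Gamma=G[B]$ connected.

A two-node cutset exists, since otherwise Lemma 13 gives $M_1$. We have shown that $\{s,t\}$ is the only one. It is not a cutset of $G^\circ$, and every cutset of $G^\circ$ is a cutset of $G$. So $G^\circ$ is 3-connected. □

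**Lemma 17.** *$\Gamma$ is 2-connected.*

*Proof.* The graph $\Gamma$ is connected and has at least three nodes. Suppose that it has a cutnode $z$. By Lemma 16, each component of $\Gamma-z$ has neighbor set $\{s,t,z\}$. Choose one, $B$, with $\alpha=x(z,B)\le d(z)/2$. Put $\sigma=x(s,B)$, $\tau=x(t,B)$, and $\varphi=(\sigma+\tau+\alpha)/2$. Taking $S=B$ in (10) gives $\sigma,\tau\le\varphi$.

We first show that $x$ splits on $B$. Let $G'$ consist of $E_B$ and the edges $rs,rt,sz,tz$. Contracting another component into $z$ shows that $G'$ is a proper rooted minor. Extend $x_B$ to $x'$ on $G'$ by
$$x'(rs)=x'(rt)=\varphi,\qquad x'(sz)=\varphi-\sigma,\qquad x'(tz)=\varphi-\tau.$$
Then $s$ and $t$ have degree $2\varphi$, the node $z$ has degree $2\alpha$, and (7) holds. To check (6) for a set $S$ and a node $w$, assume by Remark 4 that $S\cap\{s,t\}\subseteq\{w\}$.

- If $w\in B$, removing $z$ from $S$ does not increase the cut, because $sz$ and $tz$ carry half the degree of $z$. We are left with a constraint of $K(G,r)$.
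- If $w=z$, then $x'(\delta(S))=\alpha+x_B(\delta(S))\ge2\alpha$ by (10).
- If $w=s$ and $z\notin S$, then $x'(\delta(S))=2\varphi-\sigma+x_B(\delta(S))\ge2\varphi$ by (10).
- If $w=s$ and $z\in S$, then $x'(\delta(S))=2\varphi-\tau+x_B(\delta(S))\ge2\varphi$, by (10) applied to $B\setminus S$ and $t$.

The case $w=t$ is symmetric. Hence $x'$ has a decomposition. Deleting $rs,rt,sz,tz$ from its cycles and cutting the remaining paths at $z$ expresses $x_B$ as a combination of $B$-paths.

Next, $(G^B,r)$ is exact. Indeed, its underlying simple graph without $st$ is a proper rooted minor of $G$, obtained by contracting $B$ into $z$. Adding $st$ preserves exactness, by the last assertion of Lemma 9 applied to the set of all nodes other than $r,s,t$. Adding parallel edges preserves it by Lemma 6.

The only $r$-cycle of $G^B$ with two new edges is the cycle $C=rsztr$ that uses the new edges $sz$ and $zt$. Take a decomposition of $x^B$ that minimizes the weight of $C$. The new edges at $z$ have total value $\alpha\le d(z)/2$. So if $C$ has positive weight, some cycle $C'$ of the decomposition passes through $z$ and has no new edge. Exchanging the portions of $C$ and $C'$ from $z$ to $t$ contradicts minimality. Thus $C$ has weight zero, and Lemma 9 decomposes $x$, a contradiction. □

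We can now finish the proof. Since $G^\circ$ is 3-connected and $\Gamma$ has at least three nodes, $|A_s|,|A_t|\ge2$ and $|A|\ge3$.

Suppose that $|A|=3$. The graph $G^*$ is 3-connected: a cutset of at most two nodes would contradict Lemma 17 if it contained $r$, and Lemma 16 otherwise. By Lemmas 14, 7 and 10, $(G,r)$ is exact, a contradiction.

So $|A|\ge4$, and Lemma 15 applies. In case (ii), $(G,r)$ is exact by Lemmas 12 and 5. In case (i), write $A_t=\{u,v\}$. Let $B$ be any component of $\Gamma-\{u,v\}$, and let $w$ be its node in $A_s$. Then $N(B)=\{s,u,v\}$. The graph $B^+$ is 3-connected, since each node of $B$ has a 3-fan to the triangle on $s,u,v$.

Contract another component into $u$, and delete the components other than these two and all parallel copies of edges. We obtain a rooted minor $G'$ of path type in which $t$ is adjacent to $u,v$, the node $s$ is adjacent to $u,w$, and the set corresponding to $A$ is $\{u,v,w\}$. The graph $(G')^*$ is isomorphic to $B^+$. By Lemma 14, $B^+$ has no two disjoint cycles. This holds for every $B$, so $(G,r)$ is exact by Lemma 11. This final contradiction proves Theorem 2. □

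## 4. The polytope StSP$(G,T)$

Let $T\subseteq V$ be nonempty, and consider the system

$$
\begin{array}{lll}
(14)& x(\delta(v))=2 & \text{for all } v\in T,\\
(15)& 0\le 2x(e)\le x(\delta(v))\le2 & \text{for all } v\in V,\ e\in\delta(v),\\
(16)& x(\delta(S))\ge2 & \text{for all } S\subseteq V \text{ with } \emptyset\ne S\cap T\ne T,\\
(17)& x(\delta(S))\ge x(\delta(v)) & \text{for all } v\in S\subseteq V\setminus T.
\end{array}
$$

For $|T|\ge2$, it is equivalent to the system shown in [1, Theorem 11] to be complete for series-parallel graphs.

**Theorem 18.** *If some $r\in T$ is such that $(G,r)$ has no rooted minor $M_1$, $M_2$ or $M_3$, then (14)–(17) describe StSP$(G,T)$. The system describes StSP$(G,T)$ for every nonempty $T\subseteq V$ if and only if $G$ has no prism minor.*

*Proof.* Fix $r\in T$. We claim that the solutions of the system are the vectors of $K(G,r)$ that satisfy (14). For such vectors, (15)–(17) follow from (6) and (8). Conversely, (7) follows from (15). Constraint (6) is (17) when $S\cap T=\emptyset$, and follows from (15) and (16) otherwise.

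If $(G,r)$ is exact, every solution is therefore a convex combination of $r$-cycles, and (14) forces each of them to contain $T$. For $T=\{r\}$, completeness of the system is equivalent to exactness. Both assertions now follow from Theorem 2 and Corollary 3. □

We also obtain a characterization for paths. It extends the description noted in [1, section 5] for adjacent nodes of a series-parallel graph.

**Corollary 19.** *Let $s,t$ be distinct nodes of $G$, and let $\widehat G$ be obtained by adding a node $r$ and the edges $rs,rt$. The system*
$$
\begin{array}{ll}
x\ge0,\quad x(\delta(s))=x(\delta(t))=1,&\\
x(\delta(S))\ge1 & \text{for all } S\subseteq V \text{ with } s\in S,\ t\notin S,\\
x(\delta(S))\ge x(\delta(v)) & \text{for all } v\in S\subseteq V\setminus\{s,t\}
\end{array}
$$
*describes the convex hull of the paths of $G$ from $s$ to $t$ if and only if neither $M_2$ nor $M_3$ is a rooted minor of $(\widehat G,r)$.*

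*Proof.* By (8), a vector of $K(\widehat G,r)$ with $d(r)=2$ has $x(rs)=x(rt)=1$ and $d(s)=d(t)=2$. Given these equations, (7) holds. By Remark 4, constraint (6) for $S$ and $v$ is then needed only when $S\cap\{s,t\}\subseteq\{v\}$. What remains is the stated system. So this system is complete if and only if $(\widehat G,r)$ is exact. Finally, $M_1$ cannot occur, since taking rooted minors does not increase the degree of the root. □

## 5. Concluding remarks

We have determined the rooted graphs for which the formulation of [1] describes $r$-TSP$(G)$, and the graphs for which its projection describes StSP$(G,T)$ for all terminal sets. The constraints can be separated by minimum cut computations. The ellipsoid method [12] therefore solves the corresponding problems on these graphs in polynomial time, for weights of arbitrary sign.

None of the three obstructions can be omitted. The root has degree three in $M_1$ and degree two in $M_2$ and $M_3$. Moreover, $M_2-r$ has two disjoint cycles, while $M_3-r$ does not. Together with the numbers of nodes, this shows that none is a rooted minor of another. The restriction on contractions is also necessary: $(Y,r)$ is exact, but contracting $rs$ and $rt$ gives the octahedron, which contains $M_1$.

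For a single prescribed terminal set with $|T|\ge2$, Theorem 18 gives only a sufficient condition. We have not characterized all pairs $(G,T)$ for which (14)–(17) is complete. For $T=V$, this is the question of which graphs have an integral subtour elimination polytope.
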